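# A Short Proof of the Optimal Error Rate of Covariance Projected Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Gu proved that their spectral clustering method COPO has error rate $\exp(-(1+o(1))\mathsf{SNR}^2/2)$ in high-dimensional anisotropic Gaussian mixtures. We give a short proof whose only nontrivial probabilistic input is Gaussian concentration for Lipschitz functions. It rests on two observations. The remainder in the spectral embedding is Lipschitz and has exchangeable rows, which controls each row separately. Moreover, all iterates of COPO make their mistakes inside one fixed set, so no contraction argument is needed. The proof works under weaker assumptions and shows that one update suffices. We also give short proofs of the two accompanying minimax lower bounds.

## 1 Introduction

A standard model for clustering is a mixture with additive noise. We observe the rows of an $n\times p$ matrix $Y=M+E$, where

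$$Y_i=\theta_{z_i^*}+E_i,\qquad E_i=\Sigma_{z_i^*}^{1/2}\xi_i,\qquad \xi_1,\dots,\xi_n\overset{\rm iid}{\sim}\mathcal N(0,I_p). \tag{1}$$

The labels $z_i^*\in[K]$, centers $\theta_k$ and covariances $\Sigma_k$ are unknown. Throughout, $K\ge2$, the clusters are nonempty, and the centers are linearly independent. The loss of a labeling $z$ is $h(z,z^*)=\min_\pi n^{-1}\#\{i:z_i\ne\pi(z_i^*)\}$, where $\pi$ ranges over permutations of $[K]$.

When $p\gg n$, the $\Sigma_k$ cannot be estimated. Huang and Gu (2025) showed that one can still exploit the covariances of a $K$-dimensional embedding of the data. The length of their analysis prompts two questions:

- *Can a single row of the embedding be controlled without a series expansion or leave-one-out matrices?*
- *Is it necessary to follow the error from one iteration to the next?*

We show that such control is possible and that the error need not be followed.

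### 1.1 Covariance Projected Spectral Clustering

COPO embeds the data by the leading eigenvectors of the Gram matrix with its diagonal removed. It then alternates between fitting a mean and covariance to each cluster and reassigning points by Mahalanobis distance. These updates depend only on the eigenspace, so we may analyze them in any basis. We choose a basis in which the embedding is its first-order approximation plus an explicit remainder.

### 1.2 Theoretical Guarantees for COPO

Our main result contains the main theorem of Huang and Gu (2025, Theorem 3.3).

**Theorem (informal; see Theorem 3.2).** *If the signal-to-noise ratio $\mathsf{SNR}$ diverges and the initialization is adequate, then every COPO iterate, from the first on, has expected loss at most $\exp(-(1+o(1))\mathsf{SNR}^2/2)+O(n^{-2})$. Recovery is exact with probability tending to one if $\mathsf{SNR}^2\ge(2+\epsilon)\log n$.*

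The geometry is simple. The Mahalanobis ellipsoids of radius $\mathsf{SNR}$ around the embedded centers are disjoint. A point well inside its own ellipsoid is therefore classified correctly by *every* reasonably accurate fit. It remains to show that the fits are accurate and that few points lie outside.

### 1.3 Minimax Lower Bounds

Huang and Gu complement their upper bound with two lower bounds, one caused by unknown covariances and one by unknown centers. We derive both from a single testing lemma. They are not used in the proof of the upper bound.

**Notations.** $A_i$ is row $i$ of $A$, written as a column. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We write $\operatorname{diag}(A)$ for the diagonal part of $A$, and $\mathcal H(A)=A-\operatorname{diag}(A)$. Random matrices are functions of $\xi=(\xi_1,\dots,\xi_n)$, and their Lipschitz constants refer to the Frobenius norm on both sides. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are absolute. Limits are taken as $n\to\infty$.

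**Organization.** Section 2 presents the perturbation result, the algorithm and related work. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. Appendix A proves the lower bounds. Appendices B and C prove the main theorem, using one concentration lemma from Appendix D.

## 2 Subspace Perturbation and COPO

### 2.1 Subspace Estimation via Diagonal Deletion

Let $M=U^*\Lambda V^\top$ be the compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_K>0$. Let $\mathcal I_k$ be cluster $k$ and $n_k$ its size. The columns of $U^*$ span the cluster indicators. Hence the rows of $U^*$ are constant on $\mathcal I_k$, have norm $n_k^{-1/2}$ there, and are orthogonal across clusters. Define

$$\beta=\frac{K\max_kn_k}{n}\vee\frac{n}{K\min_kn_k},\qquad m=\frac n{\beta K}\le\min_kn_k,$$

$$\sigma^2=\max_k\frac{\operatorname{Tr}\Sigma_k}p,\qquad\tilde\sigma^2=\max_k\|\Sigma_k\|,\qquad\bar\sigma^2=\max_k\|V^\top\Sigma_kV\|,$$

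$$\delta=\tilde\sigma^2n+\sigma\tilde\sigma\sqrt{np}+\bar\sigma\sigma_1\sqrt n+\frac{\sigma_1^2}{\min_kn_k},\qquad\tau=\frac{\delta}{\sigma_K\sqrt n},\qquad\rho=\frac\delta{\sigma_K^2}+\frac1{\sqrt m}.$$

Up to a constant factor, $\delta$ is the quantity $\delta_{\mathsf{op}}$ of Huang and Gu. Let $U\in\mathbb R^{n\times K}$ hold the top $K$ orthonormal eigenvectors of $G=\mathcal H(YY^\top)$. The first-order noise in the embedding is

$$L=EV+\mathcal H(EE^\top)U^*\Lambda^{-1}.$$

For a random matrix $A$ defined on an event $\mathcal G$, we measure size and smoothness together by

$$[A]=\sup_{\mathcal G}\|A\|+\sqrt n\,\operatorname{Lip}(A|_{\mathcal G}).$$

This is a norm, and the product rule gives $[AB]\le[A][B]$.

**Theorem 2.1.** *Suppose $\rho\le c$. There is an event $\mathcal G$ of probability at least $1-4e^{-n}$ on which, for a random invertible matrix $T$,*

$$X:=UT=U^*\Lambda+N,\qquad N=J+L+R.$$

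*The rows of $J$ are constant on each cluster, and*

$$[J]+[L]\le C\tau\sqrt n,\qquad[R]\le C\rho\tau\sqrt n. \tag{2}$$

*For every $i$ and $t\ge1$, each of the bounds*

$$\|N_i\|\le C\tau\big(K\sqrt\beta+\sqrt t\big),\qquad\|R_i\|\le C\rho\tau\big(K\sqrt\beta+\sqrt t\big) \tag{3}$$

*fails on a subset of $\mathcal G$ of probability at most $2e^{-t}$.*

### 2.2 The Algorithm

**Algorithm 1 (COPO; Huang and Gu, 2025).** Given $\hat z^{(0)}$, repeat the following for $t=1,2,\dots$

1. For each $k$, compute the empirical mean $\hat c_k$ and covariance $\hat\Omega_k$ of $\{U_i:\hat z_i^{(t-1)}=k\}$, both normalized by the size of this set.
2. Let $\hat z_i^{(t)}$ minimize $(U_i-\hat c_k)^\top\hat\Omega_k^{-1}(U_i-\hat c_k)$ over $k$.

Ties and degenerate fits may be resolved arbitrarily. A later revision of their paper adds $\log\det\hat\Omega_k$ to the criterion, and our results cover both versions. In either version, replacing $U$ by $UT$ leaves every nondegenerate update unchanged.

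### 2.3 Related Work

Row-wise bounds for diagonal-deleted Gram matrices were obtained by leave-one-out methods in Cai et al. (2021) and Abbe, Fan and Wang (2022). Huang and Gu combine leave-one-out matrices with an induction over the series of Xia (2021). They then estimate the embedded covariances by decoupling fourth-order statistics.

Our route is closer to Koltchinskii and Lounici (2016) and Koltchinskii and Xia (2016), who apply Gaussian concentration to the second-order remainder of a spectral projector. We add that symmetry within clusters bounds the typical size of each row, so the bias needs no separate analysis. Describing an eigenspace by a quadratic equation is classical (Stewart, 1973). Concentration for solutions of random equations is studied by Louart (2020).

Lloyd-type algorithms are usually analyzed by contraction (Lu and Zhou, 2016; Gao and Zhang, 2022). Chen and Zhang (2021) do so with estimated covariances in low dimension, and Huang and Gu extend their error decomposition and their stability analysis of the decision boundary. Disjointness of the ellipsoids replaces both here. Optimality after one refinement is familiar from block models (Gao et al., 2017).

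Our lower bounds use Assouad's method. The first also uses the second-moment calculation for spiked Wishart models (Perry et al., 2018). The second uses the Gaussian prior of Huang and Gu, which follows Ndaoud (2022). Chen and Yang (2026) use related predictive distributions for isotropic mixtures.

## 3 Theoretical Guarantees for COPO

Put $c_j=\Lambda^{-1}U_j^*$, so that $L_i=V^\top E_i+\sum_{j\ne i}\langle E_i,E_j\rangle c_j$. The vectors $V^\top E_i$ and the variables $\langle E_i,E_j\rangle$, $i<j$, are centered and mutually uncorrelated. For any $i\in\mathcal I_k$, the embedded center and covariance of cluster $k$ are

$$w_k=V^\top\theta_k=\Lambda U_i^*,\qquad S_k=\mathbb EL_iL_i^\top=V^\top\Sigma_kV+\sum_{j\ne i}\operatorname{Tr}(\Sigma_k\Sigma_{z_j^*})\,c_jc_j^\top. \tag{4}$$

With $d_k(x)=\|S_k^{-1/2}(x-w_k)\|$, the signal-to-noise ratio is

$$\mathsf{SNR}=\min_{a\ne b}\ \min\{d_a(x):d_a(x)=d_b(x)\}. \tag{5}$$

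The remaining notation is collected below.

| Notation | Definition |
|---|---|
| $s^2$ | $\min_k\lambda_{\min}(S_k)$ |
| $\kappa$ | $\sigma_1/\sigma_K$ |
| $\kappa_{\mathsf{cov}}$ | $\tau/s$ |
| $\omega_{a,b}$ | $d_a(w_b)^2$, so that $\omega_{a,a}=0$ |
| $l(z,z^*)$ | $\sum_i\omega_{z_i,z_i^*}$, after renaming the clusters of $z$ to attain $h(z,z^*)$ |

**Assumption 3.1.** The matrices $S_k$ are invertible, and

$$\varepsilon_n:=\frac{\kappa\,\kappa_{\mathsf{cov}}^2\,\beta^{3/2}K^{5/2}}{\mathsf{SNR}}+\kappa_{\mathsf{cov}}\,\beta K\sqrt{\frac{\log n}n}\longrightarrow0.$$

### 3.1 Guarantee for Anisotropic Gaussian Mixtures

**Theorem 3.2.** *Under (1) and Assumption 3.1, let $\varepsilon_n\le\eta=\eta_n\to0$, and put $q_n=\mathbb P\{l(\hat z^{(0)},z^*)>\eta n/(\beta K)\}$. The initialization may depend arbitrarily on $Y$. For all large $n$,*

$$\mathbb E\sup_{t\ge1}h(\hat z^{(t)},z^*)\le e^{-(1-C\eta)\mathsf{SNR}^2/2}+q_n+Cn^{-2}, \tag{6}$$

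$$\mathbb P\Big\{\sup_{t\ge1}h(\hat z^{(t)},z^*)>0\Big\}\le n\,e^{-(1-C\eta)\mathsf{SNR}^2/2}+q_n+Cn^{-2}. \tag{7}$$

### 3.2 Implications of the Upper Bound

Let $d=n\vee p$ and $\nu^2=\max_{a\ne b}\omega_{a,b}/\min_{a\ne b}\omega_{a,b}$. The hypotheses of Huang and Gu include invertibility of the $S_k$ and

$$\frac{\mathsf{SNR}}{\kappa^2\kappa_{\mathsf{cov}}^8K^3\beta^3\nu^2\sqrt{\log\log d}}\to\infty,\qquad\frac{n}{\kappa^4\kappa_{\mathsf{cov}}^4\beta^4K^5(\log d)^{10}}\to\infty. \tag{8}$$

**Corollary 3.3 (Huang and Gu, 2025, Theorem 3.3).** *Assume (1), (8) and invertibility of the $S_k$. Suppose $l(\hat z^{(0)},z^*)\le c_1n/(\beta K(\log d)^4)$ except with probability $O(n^{-2})\vee e^{-(1+o(1))\mathsf{SNR}^2/2}$. Fix $\epsilon\in(0,1)$. For every $t\ge1$:*

1. *If $\mathsf{SNR}^2<(2+\epsilon)\log n$, then $\mathbb Eh(\hat z^{(t)},z^*)\le e^{-(1+o(1))\mathsf{SNR}^2/2}$.*
2. *If $\mathsf{SNR}^2\ge(2+\epsilon)\log n$, then $h(\hat z^{(t)},z^*)=0$ with probability $1-o(1)$.*

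*Proof.* We have $\kappa,\beta,\nu\ge1$, and $\kappa_{\mathsf{cov}}\ge1$ by Lemma C.1. So (8) implies Assumption 3.1. Take $\eta=\varepsilon_n\vee c_1(\log d)^{-4}$. In case 1, $n^{-2}\le e^{-\mathsf{SNR}^2/2}$ and (6) applies. In case 2, the right side of (7) tends to zero. ∎

*Iterations.* The original statement needs $t\gtrsim\log n$. Here one update suffices.

*Signal strength.* For bounded $\kappa,\kappa_{\mathsf{cov}},\beta,K$, Theorem 3.2 needs only $\mathsf{SNR}\to\infty$ and an initial loss $l=o(n)$. The factors $\sqrt{\log\log d}$ and $(\log d)^4$ disappear.

*Covariance structure.* The further hypotheses of Huang and Gu on $p$, $\nu$, the spectral gap and the effective ranks are not needed.

## 4 Minimax Lower Bounds

Let $K=2$. Keeping only the first term of $S_k$ in (4) turns (5) into $\mathsf{SNR}^{\mathsf{mod}}$. Keeping only the second turns it into $\mathsf{SNR}^{\mathsf{exc}}$.

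### 4.1 Lower Bound Regarding $\mathsf{SNR}^{\mathsf{mod}}$

Fix $\alpha>1$ and positive definite $2\times2$ matrices $S_1^{\mathsf{mod}},S_2^{\mathsf{mod}}$. Let $\Theta_\alpha$ consist of the models with the following properties:

- Both cluster sizes lie in $[n/(2\beta),\beta n/2]$, and $\|\Sigma_k\|\le\tilde\sigma^2$.
- $V^\top\Sigma_kV=S_k^{\mathsf{mod}}$ for some orthonormal basis $V$ of the span of the centers, and $\mathsf{SNR}^{\mathsf{mod}}=r_0$.
- The Bayes error for testing $\mathcal N(\theta_1,\Sigma_1)$ against $\mathcal N(\theta_2,\Sigma_2)$ with equal priors is at most $e^{-\alpha^2r_0^2/2}$.

We assume that more than one size is allowed for cluster 1, which holds if $\beta\ge n/(n-2)$. This is implicit in the original proof, which also changes one label at a time.

**Theorem 4.1.** *If $r_0\to\infty$, $p\ge3n+5$ and $\tilde\sigma^2\ge\max_k\|S_k^{\mathsf{mod}}\|$, then*

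$$\inf_{\hat z}\sup_{\Theta_\alpha}\mathbb Eh(\hat z,z^*)\ge e^{-(1+o(1))r_0^2/2}.$$

Theorem 4.1 of Huang and Gu requires $\tilde\sigma$ and $p/n$ to grow at least as powers of $r_0$. Our construction uses a nearly singular covariance, which the class permits.

### 4.2 Lower Bound Regarding $\mathsf{SNR}^{\mathsf{exc}}$

Given $\Sigma\ne0$, let $\Theta^{\mathsf{exc}}$ consist of the models with $\Sigma_1=\Sigma_2=\Sigma$, $|n_k-n/2|\le C\sqrt{n\log n}$ and $\mathsf{SNR}^{\mathsf{exc}}\ge r_0$. The next result contains their Theorem 4.2.

**Theorem 4.2.** *If $r_0\to\infty$ and $nr_0^2\|\Sigma\|^2\le\operatorname{Tr}(\Sigma^2)$, then*

$$\inf_{\hat z}\sup_{\Theta^{\mathsf{exc}}}\mathbb Eh(\hat z,z^*)\ge e^{-(1+o(1))r_0^2/2}.$$

## 5 Conclusion and Discussion

In Gaussian mixtures, the error rate of COPO follows from Lipschitz concentration, symmetry within clusters, and the disjointness of $K$ ellipsoids. As in the original theorem, the quality of the initialization is a hypothesis. We do not treat the separate results of Huang and Gu on spectral initialization and on non-Gaussian block-dependent noise. For the latter, our deterministic steps remain valid, but Lemma D.1 would need a substitute.

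## A Proofs of Lower Bounds

Write $\operatorname{aff}(P,P')=\int\min(dP,dP')$. The two errors of any test between $P$ and $P'$ sum to at least this affinity.

Let $b=\lfloor n/8\rfloor$. Fix the labels after position $2b+1$ so that $\lfloor n/2\rfloor-b$ of them equal 1. Let $\mathcal Z$ be the set of completions with $b$ or $b+1$ further ones. For large $n$, both parameter classes allow these labelings. Call two of them *adjacent* if they differ in one position.

**Lemma A.1.** *Let $n\ge8$, and let $(P_z)_{z\in\mathcal Z}$ be laws with $\operatorname{aff}(P_z,P_{z'})\ge a$ for adjacent $z,z'$. Then every estimator satisfies $\max_z\mathbb E_zh(\hat z,z)\ge a/32$.*

*Proof.* The loss $h$ is a pseudometric. On $\mathcal Z$ it is the normalized Hamming distance, because $2b+1\le n/2$. A point $\tilde z\in\mathcal Z$ nearest to $\hat z$ satisfies $h(\tilde z,z)\le2h(\hat z,z)$.

There are $|\mathcal Z|(b+1)/2$ adjacent pairs. A pair differing at $i$ gives $P_z(\tilde z_i\ne z_i)+P_{z'}(\tilde z_i\ne z_i')\ge a$, and each $(z,i)$ occurs in at most one pair. So the average of $\mathbb E_zh(\tilde z,z)$ is at least $a(b+1)/(2n)\ge a/16$. ∎

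### A.1 Proof of Theorem 4.1

**Step 1: Covariance construction.** By scaling, choose linearly independent $w_1,w_2\in\mathbb R^2$ for which (5), computed with the $S_k^{\mathsf{mod}}$, equals $r_0$. Put $q=p-2$ and $\epsilon=e^{-\alpha^2r_0^2}$. For a unit vector $v\in\mathbb R^q$, take $\theta_k=(w_k,0)$ and

$$\Sigma_1=S_1^{\mathsf{mod}}\oplus\tilde\sigma^2\big(I_q-(1-\epsilon^2)vv^\top\big),\qquad\Sigma_2=S_2^{\mathsf{mod}}\oplus\tilde\sigma^2I_q.$$

Write an observation as $(x,\tilde\sigma u)$ with $x\in\mathbb R^2$. The test that chooses class 1 when $|\langle u,v\rangle|\le\sqrt\epsilon$ has both errors at most $\sqrt\epsilon$. Hence these models lie in $\Theta_\alpha$.

**Step 2: The last $q$ coordinates carry little information.** Draw $v$ uniformly from the sphere. Let $Q_z$ be the resulting law of $(u_1,\dots,u_n)$, and $Q_0$ the standard Gaussian law. For centered Gaussian densities with covariances $0\prec A,B\preceq I$, integration gives

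$$\int\frac{\varphi_A\varphi_B}{\varphi_I}=\det\big(I-(I-A)(I-B)\big)^{-1/2}.$$

The inner product of independent uniform $v,v'$ has density proportional to $(1-t^2)^{(q-3)/2}$. With $\lambda=1-n/(q-3)\ge2/3$, it follows that

$$1+\chi^2(Q_z\|Q_0)\le\mathbb E\big(1-\langle v,v'\rangle^2\big)^{-n/2}=\frac{\int_{-1}^1(1-t^2)^{\lambda(q-3)/2}dt}{\int_{-1}^1(1-t^2)^{(q-3)/2}dt}\le\lambda^{-1/2}<\frac54.$$

Here we used $(1-t^2)^\lambda\le1-\lambda t^2$ and rescaled $t$. Thus each $Q_z$ is within $\frac12\sqrt{\chi^2}\le\frac14$ of $Q_0$ in total variation, and $\operatorname{aff}(Q_z,Q_{z'})\ge1/2$.

**Step 3: Testing.** The $x_i$ are independent of the $u_i$, and the affinity of product laws is at least the product of the affinities. For adjacent labelings, the laws of the data therefore have affinity at least

$$\tfrac12\operatorname{aff}\big(\mathcal N(w_1,S_1^{\mathsf{mod}}),\mathcal N(w_2,S_2^{\mathsf{mod}})\big)\ge c\,e^{-(r_0+C)^2/2}.$$

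The last bound comes from integrating over the unit disc around a minimizer in (5), and its constants depend only on the $S_k^{\mathsf{mod}}$. Apply Lemma A.1. ∎

### A.2 Proof of Theorem 4.2

Put $\zeta=\operatorname{Tr}(\Sigma^2)$ and $\phi=2(1+n^{-1/4})r_0/\sqrt{n\zeta}$. Draw $\theta_1,\theta_2$ independently from $\mathcal N(0,\phi\Sigma^2)$, and let $\Delta=\theta_1-\theta_2$. We work in the range of $\Sigma$. Its dimension is at least $\zeta/\|\Sigma\|^2\ge2$, so the centers are almost surely linearly independent.

**Step 1: The prior nearly lies in the class.** The second term of (4) is at most $\zeta\Lambda^{-2}$. The triangle inequality gives

$$2\sqrt\zeta\;\mathsf{SNR}^{\mathsf{exc}}\ge\|\Lambda(w_1-w_2)\|=\big(n_1\langle\theta_1,\Delta\rangle^2+n_2\langle\theta_2,\Delta\rangle^2\big)^{1/2}\ge\sqrt{n_1n_2/n}\,\|\Delta\|^2.$$

By Lemma D.1 with $t=r_0^2$, we have $\|\Delta\|^2\ge2\phi\zeta(1-Cn^{-1/2})$ except with probability $2e^{-r_0^2}$. When this bound holds and $n$ is large, $\mathsf{SNR}^{\mathsf{exc}}\ge r_0$ for every $z\in\mathcal Z$.

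**Step 2: Testing.** Let $z,z'$ be adjacent and differ at $i$. Add an observation if necessary so that, apart from $Y_i$, each class has $k_0=\lfloor n/2\rfloor$ observations. This can only lower the affinity.

These $2k_0$ observations have the same law under $z$ and $z'$. Given them, label $k$ gives $Y_i\sim\mathcal N(\hat\theta_k,\Sigma')$. Here $\hat\theta_k$ is the posterior mean, and $\Sigma'\succeq\Sigma$ does not depend on $k$. The $\hat\theta_k$ are independent and centered. Along an eigenvector of $\Sigma$ with eigenvalue $\lambda$, each has variance

$$\frac{\phi^2\lambda^4}{\phi\lambda^2+\lambda/k_0}\le k_0\phi^2\lambda^3.$$

So $D=\|\Sigma'^{-1/2}(\hat\theta_1-\hat\theta_2)\|$ satisfies $\mathbb ED^2\le n\phi^2\zeta=(4+o(1))r_0^2$. Let $\Phi$ be the standard normal distribution function. By Jensen's inequality, the affinity is at least

$$2\,\mathbb E\,\Phi(-D/2)\ge2\Phi\big(-(1+o(1))r_0\big)=e^{-(1+o(1))r_0^2/2}.$$

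Apply Lemma A.1 and subtract the negligible probability $2e^{-r_0^2}$ from Step 1. ∎

## B Linear Approximation of the Embedding

We prove Theorem 2.1. Since $n\ge m\ge\rho^{-2}$, we may take $n$ large.

**Step 1: The noise in the Gram matrix.** Apply Lemma D.1 on the whole space, with $t=n$, to two matrices.

- $E^\top$ is $\tilde\sigma$-Lipschitz, and $\mathbb E[EE^\top]$ is diagonal with norm at most $p\sigma^2$. This gives $\|EE^\top-\mathbb E[EE^\top]\|\le C\delta$ and $\|E\|\le\sigma\sqrt p+C\tilde\sigma\sqrt n$.
- $EV$ is $\bar\sigma$-Lipschitz, and $\|\mathbb E[V^\top E^\top EV]\|\le n\bar\sigma^2$. This gives $\|EV\|\le C\bar\sigma\sqrt n$.

Since $\|\mathcal H(A)\|\le2\|A\|$, for a suitable absolute $C_0$ the event

$$\mathcal G=\big\{\|\mathcal H(EE^\top)\|+\tilde\sigma\sqrt n\,\|E\|+\sigma_1\|EV\|\le C_0\delta\big\}$$

has probability at least $1-4e^{-n}$. For two points $\xi,\xi'$ of $\mathcal G$,

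$$\|EE^\top-E'E'^\top\|_F\le(\|E\|+\|E'\|)\,\tilde\sigma\|\xi-\xi'\|_F\le2C_0\delta n^{-1/2}\|\xi-\xi'\|_F.$$

Hence $[\mathcal H(EE^\top)]\le C\delta$ and $[EM^\top]\le\sigma_1[EV]\le C\delta$.

The diagonal entries of $EM^\top$ and $MM^\top$ are $\langle(EV)_i,w_{z_i^*}\rangle$ and $\|w_{z_i^*}\|^2$, and $\|w_k\|\le\sigma_1/\sqrt{n_k}$. So $[\operatorname{diag}(EM^\top)]\le C\delta/\sqrt m$ and $[\operatorname{diag}(MM^\top)]\le\delta$. Therefore

$$W:=G-MM^\top=\mathcal H(EE^\top)+EM^\top+ME^\top-2\operatorname{diag}(EM^\top)-\operatorname{diag}(MM^\top)$$

satisfies $[W]\le C\delta$.

**Step 2: A basis of the eigenspace.** Work on $\mathcal G$ and write $GU=UD$ with $D$ diagonal. By Weyl's inequality, $D\succeq\frac12\sigma_K^2I$, while all other eigenvalues of $G$ have modulus at most $\sigma_K^2/4$.

Let $P=I-U^*U^{*\top}$. Then $PU=PWUD^{-1}$ has norm at most $C\rho$, so $\|(U^{*\top}U)^{-1}\|\le2$. Define

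$$F=U(U^{*\top}U)^{-1}=U^*+Q,\qquad Q=PU(U^{*\top}U)^{-1}.$$

Thus $\|Q\|\le C\rho$, and $F$ is the unique basis of the eigenspace with $U^{*\top}F=I$.

We have $GF=U^*\Lambda^2+WF$. Invariance of the eigenspace also gives $GF=FU^{*\top}GF=F\Lambda^2+FU^{*\top}WF$. Comparing the two,

$$Q\Lambda^2=(I-FU^{*\top})WF.$$

Subtract this identity at two points of $\mathcal G$. Since $\|F\|\le2$ and $F-F'=Q-Q'$,

$$\sigma_K^2\|Q-Q'\|_F\le C\|W-W'\|_F+C\delta\|Q-Q'\|_F.$$

For small $\rho$, the last term is absorbed by the left side. Hence $[Q]\le C\rho$.

**Step 3: The decomposition.** Let $X=GF\Lambda^{-1}$. This equals $UT$ for the invertible matrix $T=D(U^{*\top}U)^{-1}\Lambda^{-1}$. Moreover,

$$X=U^*\Lambda+WU^*\Lambda^{-1}+WQ\Lambda^{-1}=U^*\Lambda+J+L+R,$$

where

$$J=\big(ME^\top-\operatorname{diag}(MM^\top)\big)U^*\Lambda^{-1},\qquad R=\big(WQ-2\operatorname{diag}(EM^\top)U^*\big)\Lambda^{-1}.$$

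The rows of $J$ are constant on clusters because those of $M$ and $U^*$ are. The bounds (2) follow from $[AB]\le[A][B]$ and $\delta/\sigma_K=\tau\sqrt n$.

**Step 4: From the matrix to one row.** Permute the $\xi_i$ within clusters. This preserves their law and the event $\mathcal G$, and it conjugates $G$ by a permutation matrix that fixes $M$ and $U^*$. By uniqueness, it permutes the rows of $F$ in the same way, and hence those of $N$ and $R$.

Conditionally on $\mathcal G$, the rows of $A\in\{N,R\}$ in one cluster therefore have the same law. Since $A$ has $K$ columns,

$$\mathbb E\big(\|A_i\|^2\mid\mathcal G\big)\le\frac{\sup_{\mathcal G}\|A\|_F^2}m\le\frac{K^2\beta\,[A]^2}n.$$

Also, $A_i$ is $([A]/\sqrt n)$-Lipschitz on $\mathcal G$. Lemma D.1, applied to the single column $A_i$, gives (3). ∎

## C Proof of the Upper Bound for COPO

Write $r=\mathsf{SNR}$ and $\gamma=\kappa_{\mathsf{cov}}$.

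### C.1 Some Bounds on SNR

**Lemma C.1.** *The ellipsoids $\{d_a<r\}$ are pairwise disjoint. Also $S_a\preceq\tau^2I$, so $\gamma\ge1$. For $a\ne b$,*

$$r^2\le\omega_{a,b}\le\bar\omega:=(2\kappa\gamma\beta r)^2,\qquad\frac\delta{\sigma_K^2}\le\frac{\kappa\gamma\sqrt{2\beta K}}r.$$

*Proof.* Suppose $d_a(x)\le d_b(x)<r$. Along the segment from $x$ to $w_b$, the function $d_b$ decreases to zero, so it equals $d_a$ somewhere. The common value is below $r$, contradicting (5). This proves disjointness, and in particular $d_a(w_b)\ge r$.

By (4), $\|S_a\|\le\bar\sigma^2+\tilde\sigma^2\sigma^2p/\sigma_K^2\le\tau^2$. The description of the rows of $U^*$ gives

$$\sigma_K\sqrt{2K/(\beta n)}\le\|w_a-w_b\|\le\sigma_1\sqrt{2\beta K/n}.$$

A pair of centers attaining (5) is at distance at most $2\tau r$. So every pair is at distance at most $2\kappa\beta\tau r$, which bounds $\omega_{a,b}$. Finally, $rs\le\|w_a-w_b\|\le\sigma_1\sqrt{2\beta K/n}$, and the last claim follows from $\delta/\sigma_K^2=\gamma s\sqrt n/\sigma_K$. ∎

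Together with $\varepsilon_n\le\eta$, the lemma yields the three inequalities used below:

$$\kappa\gamma^2\beta^{3/2}K^{5/2}\le\eta r,\qquad\gamma\sqrt{\frac{K\log n}m}\le\eta,\qquad\rho\gamma\sqrt{\beta K}\le2\eta. \tag{9}$$

In particular, $r\to\infty$ and Theorem 2.1 applies. We run the algorithm on the rows $X_i=w_{z_i^*}+N_i$.

### C.2 Proof of Theorem 3.2

**Step 1: Estimates given the true labels.** Let $\bar X_a$ and $\Omega_a$ be the empirical mean and covariance of $\{X_i:i\in\mathcal I_a\}$. The average of the rows of a matrix $A$ over a cluster has norm at most $\|A\|/\sqrt m$. So on $\mathcal G$,

$$\frac{\|\bar X_a-w_a\|+\max_i\|J_i\|}s\le C\gamma\sqrt{\beta K}\le C\eta r. \tag{10}$$

For $i\in\mathcal I_a$, write

$$S_a^{-1/2}L_i=B_i^\top\xi_i,\qquad B_i=\Sigma_a^{1/2}\Big(V+\sum_{j\ne i}E_jc_j^\top\Big)S_a^{-1/2}.$$

The matrix $B_i$ is independent of $\xi_i$, so (4) gives $\mathbb EB_i^\top B_i=I$. We claim that on an event $\mathcal F\subseteq\mathcal G$ of probability at least $1-Cn^{-2}$,

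$$\max_i\|B_i\|\le1+C\eta, \tag{11}$$

$$\max_a\|S_a^{-1/2}\Omega_aS_a^{-1/2}-I\|\le C\eta, \tag{12}$$

$$\sum_i\big(\|N_i\|/s-r\big)_+^2\le C\eta^2m. \tag{13}$$

Each claim is an application of Lemma D.1 followed by (9).

*Proof of (11).* The Lipschitz constant of $B_i$ is at most $\tilde\sigma^2/(\sigma_Ks)\le\gamma/\sqrt n$. Apply the lemma on the whole space with $t=3K\log n$, and take a union bound over $i$.

*Proof of (12).* For an $n\times K$ matrix $A$, form $A^\circ$ by keeping the rows in $\mathcal I_a$, subtracting their mean, and multiplying on the right by $n_a^{-1/2}S_a^{-1/2}$. Then $S_a^{-1/2}\Omega_aS_a^{-1/2}=X^{\circ\top}X^\circ$ and $X^\circ=L^\circ+R^\circ$. By (2), $\|R^\circ\|\le C\rho\gamma\sqrt{\beta K}\le C\eta$. So it suffices to show $\|L^{\circ\top}L^\circ-I\|\le C\eta$.

For distinct $i,j\in\mathcal I_a$, we have $\mathbb EL_iL_j^\top=\operatorname{Tr}(\Sigma_a^2)c_jc_j^\top$. By (4), these matrices sum over $j\in\mathcal I_a\setminus\{i\}$ to at most $S_a$. The cluster mean of the $L_i$ thus has covariance at most $2S_a/n_a$, and

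$$\|\mathbb EL^{\circ\top}L^\circ-I\|\le2/n_a\le2\eta.$$

Conditioning on $\mathcal G$ changes this expectation by $O(e^{-n/2})=O(\eta)$. This follows from Cauchy–Schwarz and the following bound for unit vectors $u$:

$$\mathbb E\|L^\circ u\|^4\le\max_i\mathbb E\langle B_iu,\xi_i\rangle^4=3\max_i\mathbb E\|B_iu\|^4\le9.$$

The first inequality drops the centering and uses Jensen's inequality. The last uses $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$, valid for every Gaussian vector $g$.

Finally, $L^\circ$ is $(C\gamma/\sqrt m)$-Lipschitz on $\mathcal G$ by (2). Apply the lemma on $\mathcal G$ with $t=3K\log n$, and take a union bound over $a$.

*Proof of (13).* The vector $\psi$ with entries $(\|N_i\|/s-r)_+$ is $C\gamma$-Lipschitz on $\mathcal G$. Integrating (3) gives $\mathbb E(\|N_i\|^4\mid\mathcal G)\le C\tau^4K^4\beta^2$. Since $(x-r)_+^2\le x^4/r^2$ for $x\ge0$,

$$\mathbb E\big(\|\psi\|^2\mid\mathcal G\big)\le\frac{Cn\gamma^4K^4\beta^2}{r^2}\le C\eta^2m.$$

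Apply the lemma on $\mathcal G$ with $t=2\log n$.

**Step 2: One update from any good labeling.** This step is deterministic. Work on $\mathcal F$, and let $z$ be any labeling, aligned with $z^*$, such that $l(z,z^*)\le\eta m$.

Fix $a$. Let $\mathcal D$ be the symmetric difference of $\{i:z_i=a\}$ and $\mathcal I_a$. Lemma C.1 gives $|\mathcal D|\le\eta m/r^2$. Put $u_i=S_a^{-1/2}(X_i-\bar X_a)$. By (10) and the triangle inequality,

$$\|u_i\|\le\big(\|N_i\|/s-r\big)_++\omega_{a,z_i^*}^{1/2}+2r.$$

If $i\in\mathcal D$ and $z_i^*\ne a$, then $z_i=a$. Hence $\sum_{i\in\mathcal D}\omega_{a,z_i^*}\le l(z,z^*)$. By (13) and Cauchy–Schwarz,

$$\sum_{i\in\mathcal D}\|u_i\|^2\le C\eta m,\qquad\sum_{i\in\mathcal D}\|u_i\|\le C\eta m.$$

Over $\mathcal I_a$, the sums of $1$, $u_i$ and $u_iu_i^\top$ are $n_a$, $0$ and $n_a(I+O(\eta))$, by (12). Passing to $\{i:z_i=a\}$ changes each sum by $O(\eta n_a)$. So in the coordinates $u$, the fitted mean is $O(\eta)$ and the fitted covariance is $I+O(\eta)$. Using (10) again, the fitted Mahalanobis distance $\hat d_a$ satisfies

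$$|\hat d_a(x)-d_a(x)|\le C_1\eta\,\big(d_a(x)+r\big)\qquad\text{for all }x, \tag{14}$$

with an absolute constant $C_1$.

Now define a set that does not depend on $z$:

$$\mathcal B=\big\{i:d_{z_i^*}(X_i)>\big(1-(4C_1+1)\eta\big)r\big\}.$$

Let $i\notin\mathcal B$, $a=z_i^*$ and $b\ne a$. Disjointness of the ellipsoids gives $d_b(X_i)\ge r$. By (14),

$$\hat d_a(X_i)+\eta r\le(1-2C_1\eta)r\le\hat d_b(X_i).$$

Thus *the update labels every point outside $\mathcal B$ correctly.*

The same holds with the log-determinant term. The squared distances above differ by at least $\eta r^2/2$. The fitted covariances have eigenvalues in $[s^2/2,2\tau^2]$, so their log-determinants differ by at most $K\log(4\gamma^2)\le4\eta r<\eta r^2/2$.

**Step 3: The exceptional set is small.** Fix $i$ and use (3) with $t=r^2$. Outside a subset of $\mathcal G$ of probability at most $2e^{-r^2}$,

$$\|R_i\|/s\le C\rho\gamma\big(K\sqrt\beta+r\big)\le C\eta r.$$

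In that case, by (10), $i\in\mathcal B$ forces $\|B_i^\top\xi_i\|>(1-C\eta)r$.

Condition on a value of $B_i$ with $\|B_i\|\le1+C\eta$. As a function of $\xi_i$, the norm $\|B_i^\top\xi_i\|$ is $(1+C\eta)$-Lipschitz and has mean at most $2\sqrt K\le2\eta r$. The Gaussian concentration inequality (16) therefore gives

$$\mathbb P\big(\mathcal F\cap\{i\in\mathcal B\}\big)\le\pi_n:=4e^{-(1-C\eta)r^2/2}. \tag{15}$$

**Step 4: All iterates at once.** Suppose that $\mathcal F$ holds, $l(\hat z^{(0)},z^*)\le\eta m$, and $|\mathcal B|\le\eta m/\bar\omega$. A labeling that is correct outside $\mathcal B$ then has fewer than $m$ errors, so it is already optimally aligned with $z^*$. Its loss $l$ is at most $\bar\omega|\mathcal B|\le\eta m$.

By Step 2 and induction, every iterate $\hat z^{(t)}$ with $t\ge1$ is correct outside $\mathcal B$, up to the initial renaming of clusters. Markov's inequality and (15) give

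$$\mathbb E\sup_{t\ge1}h(\hat z^{(t)},z^*)\le Cn^{-2}+q_n+\pi_n+\frac{n\bar\omega}{\eta m}\,\pi_n.$$

Considering instead the event $\mathcal B=\emptyset$ gives

$$\mathbb P\Big\{\sup_{t\ge1}h(\hat z^{(t)},z^*)>0\Big\}\le Cn^{-2}+q_n+n\pi_n.$$

By (9), $n\bar\omega/(\eta m)=4\kappa^2\gamma^2\beta^3Kr^2/\eta\le4r^4$ and $\eta r\ge1$. The prefactors are therefore at most $4(1+4r^4)\le e^{C\eta r^2}$, which proves (6) and (7). ∎

## D Auxiliary Lemma

We use two standard facts. First, if $\xi$ is standard Gaussian and $f$ is real-valued and $\lambda$-Lipschitz, then

$$\mathbb P\{|f(\xi)-\mathbb Ef(\xi)|>\lambda x\}\le2e^{-x^2/2}\qquad(x\ge0); \tag{16}$$

see Boucheron, Lugosi and Massart (2013, Theorem 5.6). Second, the unit sphere of $\mathbb R^k$ contains a set $\mathcal S$ of at most $9^k$ points such that $\|A\|\le2\max_{u\in\mathcal S}|u^\top Au|$ for every symmetric $A$; see Vershynin (2012, Lemmas 5.2 and 5.4).

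**Lemma D.1.** *Let $\xi$ be standard Gaussian. Let $B(\xi)$ be a matrix with $k$ columns that is $\lambda$-Lipschitz on an event $\mathcal A$ of probability at least $1/2$, and put $\Gamma=\mathbb E(B^\top B\mid\mathcal A)$. For $t\ge k$, the bounds*

$$\|B^\top B-\Gamma\|\le C\lambda\sqrt t\,\big(\|\Gamma\|^{1/2}+\lambda\sqrt t\big),\qquad\|B\|\le\|\Gamma\|^{1/2}+C\lambda\sqrt t$$

*hold on $\mathcal A$ outside a subset of probability at most $2e^{-t}$.*

*Proof.* Fix $u\in\mathcal S$. The function

$$f(x)=\inf_{y\in\mathcal A}\big\{\|B(y)u\|+\lambda\|x-y\|_F\big\}$$

is nonnegative, is $\lambda$-Lipschitz everywhere, and equals $\|Bu\|$ on $\mathcal A$. Integrating (16) gives $\operatorname{Var}f\le4\lambda^2$. The triangle inequality in $L^2(\mathbb P(\cdot\mid\mathcal A))$ then gives

$$\big|(u^\top\Gamma u)^{1/2}-\mathbb Ef\big|\le(2\operatorname{Var}f)^{1/2}\le3\lambda.$$

Apply (16) with $x=3\sqrt t$ to each $u\in\mathcal S$. On $\mathcal A$, outside probability $2\cdot9^ke^{-9t/2}\le2e^{-t}$,

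$$\big|\|Bu\|-(u^\top\Gamma u)^{1/2}\big|\le6\lambda\sqrt t\qquad\text{for all }u\in\mathcal S.$$

Hence $|u^\top(B^\top B-\Gamma)u|\le6\lambda\sqrt t\,(2\|\Gamma\|^{1/2}+6\lambda\sqrt t)$ on $\mathcal S$. This proves the first bound, and the second follows from it. ∎
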